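\documentclass[9pt,twocolumn,letterpaper]{IEEEtran}

\usepackage{mathptmx}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\N}{{\mathbb{N}}}
\newcommand{\E}{{\mathbf{E}}}

\begin{document}

\title{Deterministic Single-Port Permutation Routing\\
in Sublogarithmic Time on Networks of Polynomial Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a single-port network a node sends one message per step, although it may
receive many. We show that deterministic online permutation routing does not need
logarithmic time in this model. For every fixed $\epsilon>0$ there are $n$-node
networks of degree at most $n^{\epsilon}$ that route every permutation in
$O(\sqrt{\log n})$ steps with control messages of $n^{o(1)}$ bits, and in
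$O(\log n/\log\log n)$ steps with control messages of $O(\log n)$ bits. For
permutations of a designated set of $n/\log^{O(1)}n$ terminals, $O(\log n)$ bits
are enough for $O(\sqrt{\log n})$ steps. The networks come from the probabilistic
method, and local computation is free. We also prove two lower bounds for all
networks of degree at most $n^{1-\epsilon}$, with indivisible packets. Every
deterministic algorithm needs $\Omega(\sqrt{\log\log n})$ steps, however long its
messages are. It needs $\Omega(\log n/\log\log n)$ steps if every message must
carry a packet and packets are neither copied nor reused after delivery.
\end{abstract}

\section{Introduction}

Optical links make it possible to connect a processor to a large number of others.
Driving all these links at once is expensive, so a processor may well have to
share one transmitter among them. It is then natural to ask whether the extra
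links make routing any faster, especially when the running time has to be
guaranteed on every input.

The \emph{single-port} model captures this situation. A network is an undirected
graph with $n$ nodes and maximum degree at most $d$. In a step, every node sends at
most one message, to one neighbor. It then receives all the messages addressed to
it and performs an arbitrary local computation. A message holds at most one packet,
together with some control information. We call it \emph{short} if the control
information has $O(\log n)$ bits, and \emph{long} if it has
$2^{O(\sqrt{\log n})}=n^{o(1)}$ bits. A message without a packet occupies the port
for a step like any other. Packets are indivisible and are labeled with their
source and destination. A node can send a packet only if it is its source or has
received it.

In the \emph{online permutation routing problem}, node $i$ has a packet for node
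$\pi(i)$, and at the start it knows nothing else about the permutation $\pi$.
Borodin, Raghavan, Schieber, and Upfal~\cite{brsu} studied how the routing time
depends on the degree, on the number of ports, on randomization, and on adaptivity.
When a node can use all its links at once, suitable networks route
deterministically in $O(\log_d n)$ steps~\cite{brsu}; see also~\cite{lenzen} for
heavier traffic on the clique. With a single port and $d\le n^{1-\epsilon}$,
oblivious algorithms, which choose the path of each packet without regard to the
others, are much slower. They need $n^{\Omega(1)}$ steps if
deterministic~\cite{bh,kkt} and $\Omega(\log n/\log\log n)$ steps if
randomized~\cite{brsu}.

Mei and Rizzi~\cite{mr} point out that~\cite{brsu} gives no lower bound for
deterministic adaptive routing, and they take up this case for the Partitioned
Optical Passive Star (POPS) network. When the number of groups and their size are
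comparable, they route in $O(\log n)$ deterministic slots. They prove a matching
lower bound for algorithms with a fixed communication pattern and for a class of
two-hop algorithms, and they expect it to hold far more generally. Here we ask
their question in the single-port model. To the best of our knowledge, the only
bounds known there for $d\le n^{1-\epsilon}$ are the diameter bound
$\Omega(\log_d n)$ and the upper bound $O(\log n)$, which is already reached with
bounded degree~\cite{aks,leighton,upfal}.

There is a good reason to guess that $\log n$ is the answer. A change in the input
of one node can be noticed by at most $3^T$ nodes within $T$ steps. Hence
broadcasting and sorting take $\Omega(\log n)$ steps at any degree. A faster
routing algorithm cannot sort, and it cannot have one node announce a schedule, or
even a good hash function, to the others.

We show that this guess is wrong. For every fixed $\epsilon>0$ there is a network
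of degree at most $n^\epsilon$ that routes every permutation deterministically in
$O(\sqrt{\log n})$ steps with long messages, and in $O(\log n/\log\log n)$ steps
with short ones (Theorem~\ref{thm:main}). If only a designated set of
$n/\log^{O(1)}n$ nodes are sources and destinations, as in a multistage network,
short messages give $O(\sqrt{\log n})$ steps as well. The networks are not
explicit, the constants are large, and the algorithms rely on the ability of a node
to read many control messages in a step.

The main new tool is a one-round protocol that we call an \emph{arbiter}. It gives
distinct resources to \emph{all} members of an unknown set of up to $F$
applicants. When $F$ is a small power of $n$, each applicant sends only
$2^{O(\sqrt{\log n})}$ requests. Protocols that isolate every applicant, as
superimposed codes do~\cite{ks}, need $F$ requests unless they have a resource for
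every possible applicant. The other ingredients are familiar: routing through
expanding splitters~\cite{upfal}, the relation between expansion and list
recovery~\cite{guv}, the request and reply rounds of parallel load
balancing~\cite{acmr,lw}, and the practice of giving more processors to the tasks
that survive a round~\cite{mv}.

We also prove two lower bounds, valid on every network of degree at most
$n^{1-\epsilon}$. The first concerns deterministic algorithms in which every
message carries a packet, and packets are neither copied nor reused after delivery.
These need $\Omega(\log n/\log\log n)$ steps (Theorem~\ref{thm:plain}), so separate
control messages provably help. The second applies to all deterministic algorithms,
with messages of any length, and gives $\Omega(\sqrt{\log\log n})$ steps
(Theorem~\ref{thm:general}). Thus, for $n^\epsilon\le d\le n^{1-\epsilon}$, neither
of the two previously known bounds is tight. We do not close the remaining gap.
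We also make no claim about the POPS network itself, whose couplers broadcast
messages and destroy the colliding ones.

\section{A Deterministic Algorithm}

Logarithms are binary, and $\N_m:=\{0,\dotsc,m-1\}$. Throughout the paper
$0<\epsilon<1$ is fixed, hidden constants may depend on $\epsilon$, and $n$ is
sufficiently large. Until Theorem~\ref{thm:main}, $n$ is a power of two.

Let $k$ be the largest power of two not exceeding $n^{\epsilon/3}$. We will reduce
routing to the following \emph{splitting problem}. A \emph{block} of $m$ nodes,
where $m$ is a power of two and $k^2\le m\le n$, is numbered by $\N_m$ and divided
into $k$ \emph{areas} of $a=m/k$ consecutive nodes. Every node holds at most one
packet. The \emph{key} of a packet is the area that contains its destination, and
at most $a$ packets have the same key. We have to move every packet into its area,
so that each node gets $O(1)$ packets.

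We let the algorithm define the network: two nodes are linked if one of them sends
a message to the other on some input. The \emph{degree} of a procedure is the
maximum degree of the graph that it defines in this way. Every stage of our
procedures lasts a number of steps that is fixed in advance.

\subsection{Hash Families and Arbiters}

All the hashing in this paper relies on the following form of a standard expansion
property.

\begin{lemma}
\label{lem:hash}
Let $M\le N$, $\Lambda\ge128$, and
\[
D\ge 4+\frac{8\log(11N/M)}{\log\Lambda}.
\]
There are functions $h_1,\dotsc,h_D:\N_N\to\N_M$ with two properties.
\begin{enumerate}
\item Under each $h_t$, every value has at most $6N/M+\log(2DM)$ preimages.
\item Let $X\subseteq\N_N$, let $I$ be a set of at most $D/4$ indices, and let
$z=\frac1D\sum_{t\notin I}|h_t(X)|$. If $z\le M/\Lambda$, then $|X|\le4z$.
\end{enumerate}
\end{lemma}
\begin{proof}
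Choose all values independently and uniformly. A binomial variable $Y$ satisfies
$\Pr[Y\ge y]\le2^{-y}$ for $y\ge6\E[Y]$. By the union bound, the first property
fails with probability at most $1/2$.

Put $\delta=8/\Lambda$, so that $\delta\le1/16$ and $\delta\le\Lambda^{-1/2}$. Say
that $X$ \emph{expands} if $\sum_t|h_t(X)|>D|X|/2$. Fix a set $X$ of size $s$, with
$1\le s\le\delta M$, and reveal its $Ds$ values one at a time. Each value repeats
an earlier value of the same function with conditional probability at most $s/M$.
If $X$ does not expand, at least $Ds/2$ values are repeats. This has probability at
most $2^{Ds}(s/M)^{Ds/2}\le(s/M)^{Ds/4}$. There are at most $(eN/s)^s$ sets of size
$s$. So some nonempty set of size at most $\delta M$ fails to expand with
probability at most
\[
\sum_{s\ge1}\Bigl(\frac{eN}{M}\,\delta^{D/4-1}\Bigr)^{s}
\le\sum_{s\ge1}\Bigl(\frac{e}{11}\Bigr)^s<\frac13 .
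\]
Fix functions for which neither failure occurs.

Suppose that $z\le M/\Lambda$ and $|X|>4z$. Then $X$ is nonempty, so $z\ge3/4$. A
subset $X'\subseteq X$ of size $\lfloor4z\rfloor+1\le8z\le\delta M$ expands, and
therefore $D|X'|/2<D|X'|/4+Dz$. This gives $|X'|<4z$, a contradiction.
\end{proof}

We call this a \emph{family from $N$ to $M$ with slack $\Lambda$}. In all our uses
a value has $O(N/M+\log n)$ preimages. The set $I$ is empty except in the proof of
Lemma~\ref{lem:arbiter}.

\begin{definition}
An \emph{arbiter} consists of a set of \emph{desks}, a fixed set $\Gamma(x)$ of
desks for every name $x\in\N_n$, and a rule for every desk. Given
$S\subseteq\N_n$, each $x\in S$ applies to the desks in $\Gamma(x)$. A desk sees
only the set of its own applicants, and its rule picks at most one of them. The
arbiter has \emph{capacity} $F$ if, whenever $|S|\le F$, every name in $S$ is picked
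by some desk. Its \emph{width} is $\max_x|\Gamma(x)|$.
\end{definition}

Suppose that there are fewer than $n$ desks and that a desk picks a name only when
that name is its sole applicant. Some name has no desk of its own, and one rival
per desk is enough to block it. So the width must be at least $F$. We do much
better by letting crowded desks pick as well. Each will pick among the names that
its less crowded refinements may be unable to serve.

For $0<f\le\log n$, define
\[
u(f)=\log\frac{25\log n}{f},\quad \sigma(f)=\sqrt{f\,u(f)},\quad
H(f)=2^{\lceil5\sigma(f)\rceil}.
\]
The functions $\sigma$ and $H$ are nondecreasing in this range, and
$\sigma(f)=O(\sqrt{\log n})$.

\begin{lemma}
\label{lem:arbiter}
Let $f$ be an integer with $10^4\log\log n\le f\le\log n$, and let $F=2^f$. Then
$8\log n\le H(f)\le F^{1/10}$, and there is an arbiter of capacity $F$ with at most
$F^3$ desks and width at most $H(f)/(8\log n)$.
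\end{lemma}
\begin{proof}
Write $u=u(f)$ and $\sigma=\sigma(f)$. Since $1\le u\le\log\log n$, we have
$\sigma\le f/100$. Evaluating $\sigma$ at the smallest allowed $f$ gives
$\sigma\ge\log\log n$. The bounds on $H(f)$ follow. Put
\[
\ell=\bigl\lceil\sqrt{f/u}\,\bigr\rceil,\qquad b=\lceil\sigma\rceil,\qquad
r=\lceil8(\log n)/b\rceil .
\]
Then $f\le\ell b\le f+3\sigma$, $\ell u\le2\sigma$, and $4\ell\le r\le9(\log n)/b$.
Lemma~\ref{lem:hash} gives a family $h_1,\dotsc,h_r$ from $n$ to $4^b$ with slack
$2^b$.

A \emph{cell} of level $j\le\ell$ is given by a set $I$ of $j$ indices and a value
$y_t$ for each $t\in I$. It contains the names $x\in S$ such that $h_t(x)=y_t$ for
all $t\in I$. If $j<\ell$, its \emph{children} are the cells obtained by
prescribing a value for one more index. A cell of level $j$ is \emph{light} if it
contains at most $2^{(\ell-j)b}$ names. A light cell is \emph{responsible} for
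those of its names that lie in none of its light children. The other cells are
responsible for nobody. The names of a child are also names of the parent, so a
cell can compute from its own names the set $X$ for which it is responsible.

We claim that $|X|\le2^{b+2}$. At level $\ell$ a light cell has at most one name.
Consider a light cell of level $j<\ell$ and an index $t\notin I$. The children
given by $t$ partition the names of the cell, so at most $2^b$ of them are not
light. Hence $|h_t(X)|\le2^b$ for every $t\notin I$. Since $|I|\le r/4$, the claim
follows from Lemma~\ref{lem:hash}.

Give every cell $2^{b+2}$ desks. A name applies to all the desks of all the cells
that agree with its hash values. The $i$-th desk of a cell picks the $i$-th
smallest element of $X$, if there is one. If $|S|\le F$, the cell of level $0$ is
light and contains all of $S$. For $x\in S$, take a light cell of maximum level
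among those that contain $x$. This cell is responsible for $x$, so $x$ is picked.

The number of index sets is at most
$(er/\ell)^\ell\le(25(\log n)/f)^\ell\le2^{2\sigma}$. So the width is at most
$2^{3\sigma+3}$, and $8\log n\cdot2^{3\sigma+3}\le2^{4\sigma+6}\le H(f)$. The
number of desks is at most $2^{3\sigma+3}4^{\ell b}\le2^{2f+9\sigma+3}\le F^3$.
\end{proof}

\subsection{The Sparse Case}

One node cannot send all the applications of a name quickly, but a set of nodes
can. Fix $f$ as in Lemma~\ref{lem:arbiter}, and write $F=2^f$, $H=H(f)$, and
$D=8\log n$. A \emph{team} is an interval of $H$ nodes of the block that starts at
a multiple of $H$. Its first node is its \emph{leader}, and the number of the
leader is its name.

A \emph{bank} with parameters $(f,M)$ consists of $DM$ copies of the arbiter of
Lemma~\ref{lem:arbiter}, indexed by the pairs $(t,y)$ with $1\le t\le D$ and
$y\in\N_M$. Its desks, at most $DMF^3$, are placed at distinct nodes. Take a family
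$h_1,\dotsc,h_D$ from $m$ to $M$ with slack $128$. The team named $x$ applies to
the bank by applying to the $D$ arbiters $(t,h_t(x))$.

\begin{lemma}
\label{lem:bank}
Suppose that some teams apply to one bank each, and that the banks have parameters
$(f,M)$ and occupy disjoint sets of nodes. This takes $O(\sigma(f))$ steps with
short messages. If $s\le M$ teams apply to a bank, all but at most $4s/F$ of them
obtain a desk, and no two obtain the same desk.
\end{lemma}
\begin{proof}
A team has at most $H$ desks to contact. The leader tells the members which bank to
use, doubling the number of informed members at every step. Then the $i$-th member
sends the name of the team to the $i$-th desk. Every desk answers the applicant it
picks. The members that were answered report to the leader, which keeps one desk.

For each $t$, at most $s/F$ of the arbiters $(t,y)$ have more than $F$ applicants.
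A team that obtains no desk has applied only to such arbiters. So the set $X$ of
these teams has $|h_t(X)|\le s/F\le M/128$ for all $t$, and $|X|\le4s/F$.
\end{proof}

When few packets are left, there are enough nodes to give a team to each of them.
However, the packets may be clustered in one part of the block, so they must first
find free nodes. We use banks for this task too, and we let the teams grow as the
packets become fewer. Define
\begin{gather*}
\eta_1=4\lceil10^4\log\log n\rceil,\qquad \eta_{i+1}=\eta_i+f_i/2,\\
f_i=\min\bigl\{\lfloor\eta_i/4\rfloor,\lfloor(\log k)/10\rfloor\bigr\},
\end{gather*}
and write $\rho_i=2^{-\eta_i}$, $F_i=2^{f_i}$, and $H_i=H(f_i)$. Then
$\rho_1=1/\log^{O(1)}n$, the sequence $f_i$ is nondecreasing, and
\begin{equation}
\label{eq:rho}
\rho_i\le F_i^{-4},\qquad \rho_{i+1}=\rho_iF_i^{-1/2},\qquad F_i\le k^{1/10}.
\end{equation}

\begin{proposition}
\label{pro:sparse}
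If at most $\rho_1a$ packets have the same key, the splitting problem can be solved
in $O(\sqrt{\log n})$ steps, with short messages and degree $O(k^2)$.
\end{proposition}
\begin{proof}
Let $J$ be the first index with $\rho_{J+1}<1/n$. For $i\le J$ we have
$\eta_i\le\log n$, and hence $f_i=\Omega(\eta_i)$. So there is a constant
$\gamma>1$ such that $\eta_{i+1}\ge\gamma\eta_i$ for $i\le J$. It follows that
$J=O(\log\log n)$ and
\begin{equation}
\label{eq:geometric}
f_{J-s}\le\gamma^{-s}\log n\qquad(0\le s<J).
\end{equation}

For all $1\le j\le i\le J$, place in every area a bank $B_{ij}$ with parameters
$(f_j,a/F_j^4)$. It has at most $aD/F_j\le a/\log n$ desks. Since $J^2\le\log n$,
these banks can be given disjoint sets of nodes.

The algorithm has $J$ rounds. A packet is \emph{waiting} if it has not left its
initial node. We maintain that at most $\rho_im$ packets are waiting when round $i$
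begins. This holds for $i=1$. Round $i$ has three stages.

\emph{Stage 1.} Divide the block into \emph{rows} of $H_i$ consecutive nodes. Every
node with a waiting packet notifies the first node of its row. The rows with a
waiting packet then act as teams and apply to one common bank with parameters
$(f_i,m/F_i^4)$. Each desk of this bank is the first node of its own \emph{office},
made of $H_i$ teams of $H_i$ nodes. The offices are disjoint, and they fit in the
block because they need at most $mDH_i^2/F_i\le m$ nodes.

At most $\rho_im\le m/F_i^4$ rows apply. By Lemma~\ref{lem:bank}, all but at most
$4\rho_im/F_i$ of them obtain an office. The leader of such a row announces the
office to the row by doubling. If the $s$-th node of the row has a waiting packet,
it sends the key to the leader of the $s$-th team of the office. This team
represents the packet for the rest of the round.

\emph{Stage 2.} For $j=1,\dotsc,i$, every representing team that has no desk yet
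applies to the bank $B_{ij}$ of the area given by its key. It uses its first $H_j$
nodes to do so. At most $\rho_ja$ teams apply to each of these banks. For $j=1$
this is the hypothesis of the proposition. If it holds for $j$, then
Lemma~\ref{lem:bank} applies by~\eqref{eq:rho}, and at most
$4\rho_ja/F_j\le\rho_{j+1}a$ teams per key remain without a desk.

\emph{Stage 3.} Every team that obtained a desk informs the node that holds its
packet. The packet goes to the leader, then to the member that was answered, and
then to the desk.

After the round, the number of waiting packets is at most
\[
H_i\cdot\frac{4\rho_im}{F_i}+k\cdot\frac{4\rho_ia}{F_i}
\le8\rho_imF_i^{-9/10}\le\rho_{i+1}m .
\]
So none is waiting after round $J$. Each bank $B_{ij}$ is used once, and therefore
every node ends with at most one packet.

Round $i$ takes $O(\sum_{j\le i}\sigma(f_j))$ steps. For $0<y\le1$ we have
\[
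\sigma(y\log n)=\sqrt{y\log(25/y)\log n}=O\bigl(y^{1/3}\sqrt{\log n}\bigr).
\]
By~\eqref{eq:geometric}, the total number of steps is
\[
O\Bigl(\sum_{s\ge0}(s+1)\gamma^{-s/3}\sqrt{\log n}\Bigr)=O(\sqrt{\log n}).
\]

Finally, consider the links needed by one use of Lemma~\ref{lem:bank}. A node
exchanges messages with at most $H_J\le k$ nodes of its team, and it addresses at
most one desk for each of the $k$ keys. By the bound on preimages, a desk can be
addressed by $O(kF_J^4)$ nodes. In Stage~1, a row has at most $H_J$ possible
offices and an office has $O(F_J^4)$ possible rows. The degree is thus
$O(J^2kF_J^4)=O(k^2)$.
\end{proof}

\subsection{The General Case}

It remains to bring the number of waiting packets per key from $a$ down to
$\rho_1a$. Now there are no spare nodes, but we may leave a small fraction of the
packets behind. We first bring requests into the right area with a moderate load,
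and then we even out the load. The next lemma does the second job. Let
$\lambda=\lceil\sqrt{\log n}\,\rceil$ and $K=2^\lambda$.

\begin{lemma}
\label{lem:seats}
Let $c$ be a constant, $p\ge K$, and $1\le\mu\le\log n$. Suppose that $p$
\emph{hosts} hold at most $K$ \emph{tokens} each and at most $\mu p$ in all. Name
each token by its host and its rank there. One can give every host $O(\mu)$
\emph{seats}, and every name a fixed list of $O(\lambda)$ seats, so that the
following process leaves at most $\mu p/\log^cn$ tokens unseated. In trial $t$,
every unseated token asks for the $t$-th seat of its list, and every seat that is
asked takes one token. Each seat is used in only one trial and appears in
$2^{O(\lambda)}$ lists.
\end{lemma}
\begin{proof}
Let $L=2\lambda$ and $M=\lceil128\mu p/L\rceil$. Then $1\le pK/M\le KL$, so there
is a family $h_1,\dotsc,h_L$ from $pK$ to $M$ with slack $128$. A \emph{sweep}
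consists of $L$ trials and uses $LM\le129\mu p$ new seats $(t,y)$, divided evenly
among the hosts. In its $t$-th trial, token $x$ asks for seat $(t,h_t(x))$.

Suppose that $s\le\mu p$ tokens enter a sweep and that the set $X$ of tokens stays
unseated. Every seat asked by a token of $X$ has taken another token, so
$\frac1L\sum_t|h_t(X)|\le s/L\le M/128$. Hence $|X|\le4s/L\le2s/\sqrt{\log n}$, and
a constant number of sweeps is enough. A seat appears in $O(KL+\log n)$ lists.
\end{proof}

\begin{lemma}
\label{lem:short}
For every constant $c$, all but at most $3a/\log^cn$ packets of each key can be
moved into their areas, $O(1)$ per node, in $O(\log n/\log\log n)$ steps, with
short messages and degree $O(k^2)$. The other packets do not move.
\end{lemma}
\begin{proof}
Let $Q=\lceil\log^{1/4}n\rceil$. Take a family $h_1,\dotsc,h_R$ from $m$ to $a$ with
slack $Q/2$, where $R=\Theta(\log n/\log\log n)$. In particular $R\ge Q$.

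A \emph{registration pass} has $R$ trials of two steps each. In trial $t$, every
node $x$ with an unregistered packet sends a request to node $h_t(x)$ of the area
given by the key. A node that receives requests, and has registered fewer than $Q$
packets in this pass, registers one of them and tells its sender.

Fix a key. Suppose that $s\le a$ of its packets enter the pass, and let $X$ be the
set of nodes whose packets stay unregistered. Every node of $h_t(X)$ either
registered a packet in trial $t$ or is one of the at most $s/Q$ nodes that reach
the limit. Therefore
\[
\frac1R\sum_t|h_t(X)|\le\frac sR+\frac sQ\le\frac{2s}{Q}\le\frac{a}{Q/2},
\]
and $|X|\le8s/Q$. After a constant number of passes, at most $a/\log^cn$ packets
of the key are unregistered, and every node holds $O(Q)$ registrations.

In every area, apply Lemma~\ref{lem:seats} with $\mu=1$, the nodes as hosts, and
the registrations as tokens. In a trial a node sends $O(Q)$ requests and $O(1)$
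answers, so all the trials take $O(\lambda Q)=O(\log^{3/4}n)$ steps. At most
$a/\log^cn$ registrations stay unseated. In $O(Q)$ more steps, each node reports
the seats of its registrations to their senders. These send their packets directly
to the hosts of the seats.

A sender can reach $k\,2^{O(\lambda)}$ nodes over all the choices of key, trial,
rank, and seat. Conversely, the seats of a host appear in $2^{O(\lambda)}$ lists,
and a node can receive requests from $O(Rk)$ senders. So the degree is
$k\,2^{O(\lambda)}=O(k^2)$.
\end{proof}

The number of trials above is large because a node can answer only a few requests.
With long messages, it can hand most of its requests to other nodes.

\begin{lemma}
\label{lem:long}
With long messages, the conclusion of Lemma~\ref{lem:short} holds with
$O(\sqrt{\log n})$ steps.
\end{lemma}
\begin{proof}
Divide every area into $p=a/K$ \emph{pages} of $K$ nodes, each with a leader. Take a
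family $h_1,\dotsc,h_R$ from $m$ to $p$ with slack $\sqrt K$, where $R=O(\lambda)$.
For $t=1,\dotsc,R$, every node $x$ with a packet sends the request $(x,t)$ to the
leader of page $h_t(x)$ of the area given by the key.

Fix a key. A page is \emph{crowded} if it receives more than $K^2$ requests in all.
Crowded pages discard their requests. There are at most $Ra/K^2\le p/\sqrt K$ of
them. By Lemma~\ref{lem:hash}, at most $4Ra/K^2\le a/\log^cn$ packets have all
their requests discarded.

The other requests are answered as follows. Every leader packs its requests into as
few \emph{bundles} of at most $K$ requests as possible. There are at most $K$
bundles per page, and at most $\mu p$ in all, where $\mu=R+1$. The leader deals the
bundles to distinct nodes of its page in $\lambda$ steps, by repeated halving. We
apply Lemma~\ref{lem:seats} with exponent $c+1$, the pages as hosts, and the
bundles as tokens. The $O(\mu)$ seats of a page are placed at distinct nodes, so a
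trial takes $O(1)$ steps. Each seated bundle is sent to its seat, and from there to
the leader of that page. The leader divides these $O(\mu K)$ requests evenly among
its $K$ nodes, again by halving. Every node then answers the senders of its
$O(\mu)$ requests. The unseated bundles contain at most
$K\mu p/\log^{c+1}n\le a/\log^cn$ requests.

Now every sender that received an answer repeats exactly one of its answered
requests. No page is crowded this time, and the area receives at most $a$ requests.
We answer them in the same way with $\mu=2$, losing at most $a/\log^cn$ more. Every
sender that is answered again sends its packet to the node that answered. Each
node gets $O(1)$ packets.

The procedure takes $O(\lambda)$ steps, and a message has $O(K^2\log n)$ bits of
control information. Counting the choices of key, trial, bundle, seat, and node of
a page shows that a sender can be answered by $k\,2^{O(\lambda)}$ nodes.
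Conversely, the seats of a page appear in $2^{O(\lambda)}$ lists, and a leader can
receive requests from $O(RkK)$ senders. The degree is again $k\,2^{O(\lambda)}$.
\end{proof}

\begin{theorem}
\label{thm:main}
For every fixed $\epsilon>0$ and all sufficiently large $n$, there is an $n$-node
single-port network of degree at most $n^\epsilon$ on which deterministic online
algorithms route
\begin{enumerate}
\item every permutation in $O(\sqrt{\log n})$ steps, with long messages;
\item every permutation in $O(\log n/\log\log n)$ steps, with short messages;
\item every permutation of a designated set of $n/\log^{O(1)}n$ terminals in
$O(\sqrt{\log n})$ steps, with short messages.
\end{enumerate}
Every packet crosses $O(1)$ links and is never copied.
\end{theorem}
\begin{proof}
First let $n$ be a power of two. Choose $c$ so that $3/\log^cn\le\rho_1$. Then
Lemma~\ref{lem:long} or Lemma~\ref{lem:short}, followed by
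Proposition~\ref{pro:sparse}, solves the splitting problem within the first or the
second time bound. For the third claim, let the terminals be the multiples of
$1/\rho_1$. An area contains $\rho_1a$ terminals, so Proposition~\ref{pro:sparse}
alone is enough.

Start with the whole network as a block and solve the splitting problem. Then treat
all the areas, in parallel, as the blocks of the next level. If a node holds up to
$s$ packets at the start of a level, run the splitting procedure $s$ times, with at
most one packet per node each time. After $O(1/\epsilon)$ levels the blocks have
fewer than $k^2$ nodes, and every node still holds $O(1)$ packets. Make each of
these blocks a clique, and deliver the packets directly. A packet crosses at most
three links per level. The union of the links of the three algorithms has degree
$O(k^2)=O(n^{2\epsilon/3})$.

For general $n$, let $n'$ be the power of two with $n\le n'<2n$, and let node
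$v\bmod n$ simulate node $v$ of the network with $n'$ nodes. The added nodes have no
packets, which our procedures allow. Time and degree at most double.
\end{proof}

\section{Two Lower Bounds}

In this section the network is arbitrary, of degree $d\le n^{1-\epsilon}$, and
control information has unlimited length. The \emph{view} of a node consists of its
input and of the messages it has received, with their senders and arrival steps. In
a deterministic algorithm, what a given node does in a given step is a function of
its view.

Both proofs use disjoint sets $A$ and $B$ of nodes. A \emph{pair} is an element
$x=(i,j)$ of $A\times B$, and $i$ and $j$ are its \emph{ends}. The permutation
$\tau_x$ exchanges $i$ and $j$ and fixes all the other nodes. Our hard inputs are
products of disjoint transpositions of this kind.

\subsection{The Case of Plain Algorithms}

Call an algorithm \emph{plain} if every message carries a packet, packets are not
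copied, and a packet leaves the network as soon as it is at its destination. A
plain algorithm can be highly adaptive, since nodes remember everything and can
write anything in the headers. The next proof combines a counting argument in the
style of Borodin and Hopcroft~\cite{bh} with the greedy step of the sunflower
lemma~\cite{er}.

\begin{theorem}
\label{thm:plain}
In a network of degree at most $n^{1-\epsilon}$, fix any set of at least
$n^{1-\epsilon/4}$ terminals. A plain deterministic algorithm that routes all the
permutations of the terminals needs $\Omega(\log n/\log\log n)$ steps.
\end{theorem}
\begin{proof}
Let $T$ be the running time, and split the terminals evenly into $A$ and $B$. The
\emph{trail} of a pair $x$ is the set of nodes visited by its two packets on input
$\tau_x$. It has at most $q=2T+2$ nodes.

For every node $v$, take a maximal set $U_v$ of disjoint pairs whose trails contain
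$v$. Let $C_v$ consist of $v$ and of the ends of these pairs. Every pair whose
trail contains $v$ has an end in $C_v$. Now follow the packet from $i$ to $j$ on
input $\tau_{(i,j)}$. We have $i\in C_i$ and $j\in C_j$, and every node $v$ on the
way has $i\in C_v$ or $j\in C_v$. So the packet crosses a link $(v,v')$ with
$i\in C_v$ and $j\in C_{v'}$. It follows that $|A||B|\le nd\max_v|C_v|^2$. Hence
$|U_v|\ge n^{\epsilon/5}$ for some $v$.

Put $p=q^2$ and $L=2p^2q$. We show that $L^{q+1}>n^{\epsilon/5}$, which proves the
theorem. Suppose otherwise. Start with $U=U_v$ and $Y=\{v\}$. While some node
outside $Y$ lies on the trails of more than $|U|/L$ pairs of $U$, add it to $Y$ and
keep only those pairs. The set $Y$ is contained in all the remaining trails, so
$|Y|\le q$, and at the end $|U|\ge L$.

Draw $x_1,\dotsc,x_p$ independently and uniformly from $U$. For each $r$, let
$\pi_r$ be the product of the distinct transpositions $\tau_{x_s}$ with $s\ne r$.
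Let $V_r$ be the set of nodes visited by their packets on input $\pi_r$. This set
has at most $(p-1)q$ nodes and is independent of $x_r$. So the trail of $x_r$ meets
$V_r$ outside $Y$ with probability at most $(p-1)q/L$. Also, $x_r$ equals another
sample with probability at most $p/L$. The sum of these bounds over all $r$ is less
than one. Fix a sample in which none of these events occurs, and run the algorithm
on the product of all the $p$ transpositions.

Fix $r$, and let $t$ be the first time at which a packet of $x_r$ is in $Y$ on input
$\tau_{x_r}$. Before time $t$ these packets visit no node of $V_r$. Since every
message carries a packet, induction on the steps shows that, up to time $t$, they
move in the combined run as on input $\tau_{x_r}$, while all the other packets move
as on input $\pi_r$. So a packet of $x_r$ visits $Y$ in the combined run too.

Thus at least $p$ distinct packets visit $Y$. A node can forward at most $T$
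packets and is the destination of one. Therefore $p\le q(T+1)=q^2/2$, a
contradiction.
\end{proof}

For $\epsilon\le1/2$, this theorem applies to the network and to the terminals of
Theorem~\ref{thm:main}. There, short control messages reduce the routing time from
$\Omega(\log n/\log\log n)$ to $O(\sqrt{\log n})$.

\subsection{The General Case}

We now drop all restrictions on the algorithm. A transposition can then set off
exponentially many messages, and we have to control all of them. We thin out the
inputs step by step, so that the effects of the remaining transpositions stay
apart. Goldberg, Jerrum, and MacKenzie~\cite{gjm} restrict inputs step by step to
prove a bound of the same form for $2$-relations on a complete network with
collisions. In our model messages are never lost, so we delete some artificially
and then bound the effect of doing so.

Set
\begin{gather*}
T=\bigl\lfloor\tfrac12\sqrt{\log\log n}\bigr\rfloor,\qquad q=4\cdot3^T,\\
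\beta=(\log n)^{0.9},\qquad \delta=\lfloor n2^{-\beta}\rfloor/n .
\end{gather*}
Since $(\log3)/4<0.4$, we have
\begin{equation}
\label{eq:sizes}
qT=(\log n)^{o(1)},\quad (4q)^T\le(\log n)^{0.4},\quad \delta^{-qT}=n^{o(1)}.
\end{equation}

Given sets of nodes $Z_1,\dotsc,Z_T$, the \emph{censored run} of an algorithm is the
one in which all the messages sent to $Z_t$ in step $t$ are deleted. A node whose
view occurs in no true run stays silent.

\begin{lemma}
\label{lem:censor}
On every input, the views after $T$ steps of the true run and of the censored run
differ in at most $3^T\sum_t|Z_t|$ nodes.
\end{lemma}
\begin{proof}
Let $E_t$ be the set of nodes whose views differ after step $t$. A node of $E_t$ is
in $E_{t-1}$, or in $Z_t$, or is addressed by a node of $E_{t-1}$ in step $t$ of one
of the two runs. So $|E_t|\le3|E_{t-1}|+|Z_t|$, and $E_0$ is empty.
\end{proof}

Let $A$ and $B$ have $\lfloor n/2\rfloor$ nodes each. For a nonnegative function
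$w$ on the pairs, let $w(e)$ be its sum over the pairs with end $e$, and let $|w|$
be its sum over all the pairs. We call $w$ a \emph{weighting} if $w(e)\le1$ for all
$e\in A\cup B$. The next lemma forces a node that depends on the pair either into a
small set or to depend on one end only.

\begin{lemma}
\label{lem:pin}
Let $w$ be a weighting with $w(x)\le\delta$ for all $x$, and let $v$ map pairs to
nodes. There are a set $Z$ of at most $\delta n$ nodes, a node $c(e)$ for every end
$e$, and a weighting $w'\le w/\delta$ with $|w'|\ge|w|/48$, such that
\[
v(x)\in Z\cup\{c(i),c(j)\}
\]
for every pair $x=(i,j)$ with $w'(x)>0$.
\end{lemma}
\begin{proof}
Let $w_e(y)$ be the weight of the pairs $x$ with end $e$ and $v(x)=y$. A pair
$x=(i,j)$ has type~1 if $w_i(v(x))\ge\delta$, type~2 if $w_j(v(x))\ge\delta$, and
type~3 if neither holds. Some type has total weight at least $|w|/3$. We run a
random experiment in which only pairs of that type can \emph{survive}.

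For type~3, choose $Z$ uniformly among the sets of $\delta n$ nodes, and let $x$
survive if $v(x)\in Z$. For type~1, every $i\in A$ independently chooses $c(i)=y$
with probability $w_i(y)$, and makes no choice with the remaining probability. A
pair $x=(i,j)$ survives if $i$ chooses $v(x)$. Type~2 is symmetric. Undefined values
of $c$ are arbitrary, and $Z$ is empty for types~1 and~2.

A pair of the chosen type survives with some probability $p(x)\ge\delta$. Put
$w^*(x)=w(x)/p(x)$ if it survives, and $w^*(x)=0$ for all the other pairs. We claim
that, given that $x$ survives, $\E[w^*(e)]\le2$ for both its ends.

For type~3, the pairs at $e$ that are mapped to $v(x)$ contribute at most
$w_e(v(x))/\delta<1$. Each other pair survives with conditional probability at most
$\delta$, so the others contribute at most $w(e)\le1$ in expectation. For type~1,
$w^*(i)\le1$ always. At $j$, the pair $x$ contributes at most $w(x)/\delta\le1$. The
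other pairs at $j$ survive independently of $x$, and contribute at most $1$ in
expectation. This proves the claim.

By Markov's inequality, given that $x$ survives, both its ends have $w^*(e)\le8$
with probability at least $1/2$. Let $w'=w^*/8$ on the pairs with this property,
and $w'=0$ elsewhere. Then $w'$ is a weighting, and $\E|w'|\ge|w|/48$.
\end{proof}

\begin{theorem}
\label{thm:general}
For every fixed $\epsilon>0$ and all sufficiently large $n$, every deterministic
online permutation routing algorithm, on every $n$-node single-port network of
degree at most $n^{1-\epsilon}$, needs more than $\frac12\sqrt{\log\log n}$ steps.
This holds even if packets can be copied and control information has unlimited
length.
\end{theorem}
\begin{proof}
Suppose that an algorithm routes every permutation in $T$ steps. We choose
$Z_1,\dotsc,Z_T$ in order. The \emph{base run} is the censored run on the identity,
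and the \emph{$x$-run} is the censored run on $\tau_x$. A node is \emph{affected} by
$x$ when its views in these two runs differ. The \emph{targets} of $x$ in step $t$
are the nodes addressed in that step, in either run, by a node that is already
affected. At most $2\cdot3^t$ nodes are affected after step $t$, so a pair has at
most $q$ targets in each step. The targets in step $t$ depend only on $x$ and on
$Z_1,\dotsc,Z_{t-1}$.

We maintain a weighting $w$, a set of nodes $R(e)$ for every end $e$, and an
interval. Initially $w(x)=1/n$ for all $x$, so that $|w|\ge n/5$. Also
$R(e)=\{e\}$, and the interval is $I_0=[0,\beta)$.

To treat step $t$, list the targets of every pair as $v_1(x),\dotsc,v_q(x)$, padding
the list with arbitrary nodes. Apply Lemma~\ref{lem:pin} to $v_1,\dotsc,v_q$ in
turn, replacing $w$ each time. This is allowed, because all weights stay below
$\delta^{-qT}/n\le\delta$ throughout the construction. We obtain a set $Z_t'$ of at
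most $q\delta n$ nodes and sets $C_t(e)$ of at most $q$ nodes. The targets of every
pair $(i,j)$ of positive weight lie in $Z_t'\cup C_t(i)\cup C_t(j)$.

The \emph{height} of a node is the logarithm of the number of sets $C_t(e)$ that
contain it. Divide $I_{t-1}$ into $4q$ equal half-open intervals. A pair $(i,j)$
\emph{hits} an interval if the height of some node of $C_t(i)\cup C_t(j)$ lies in
it. A pair hits at most $2q$ intervals, so some interval $I_t$ is hit by at most
half of the weight. Give weight zero to the pairs that hit $I_t$. Let $Z_t$ consist
of $Z_t'$ and of all the nodes whose height is above $I_t$. Add to each $R(e)$ the
nodes of $C_t(e)$ whose height is below $I_t$.

After step $T$, write $I_T=[\log P,\log(PG))$. Then $P\ge1$ and $PG\le2^\beta$.
By~\eqref{eq:sizes},
\begin{equation}
\label{eq:G}
\log G=\beta/(4q)^T\ge\sqrt{\log n}.
\end{equation}
For $x=(i,j)$, put $R(x)=R(i)\cup R(j)$. The construction gives the following.
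\begin{enumerate}
\item We have $|Z_t|\le2qn/(PG)$. Indeed $\delta\le1/(PG)$, and a node of height
above $I_t$ lies in at least $PG$ of the sets $C_t(e)$, whose sizes add up to at
most $qn$.
\item Every $R(e)$ has at most $2qT$ nodes. Every node lies in at most $2TP$ of
these sets, since it joins fewer than $P$ of them in each step.
\item If $w(x)>0$, the targets of $x$ in step $t$ lie in $Z_t\cup R(x)$.
Consequently, all the nodes affected by $x$ lie in $R(x)$.
\item We have $|w|\ge n/W$, where $W=5\cdot2^T48^{qT}$.
\end{enumerate}

Call a pair $(i,j)$ \emph{close} if some node of $R(i)$ is equal or adjacent to some
node of $R(j)$. By property~2, a given $i$ belongs to at most
$2qT(d+1)\cdot2TP\le n^{1-\epsilon+o(1)}$ close pairs. Every pair weighs at most
$n^{-1+o(1)}$, so the close pairs weigh at most $n^{1-\epsilon+o(1)}\le n/(2W)$ in
all. Give them weight zero.

Let $x=(i,j)$ still have positive weight. The packet from $i$ to $j$ does not exist
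in the base run, so every node that holds it in the $x$-run is affected and lies in
$R(x)$. As $x$ is not close, the packet never leaves $R(i)$, and $j$ does not
receive it in the $x$-run.

Next, greedily choose pairs of positive weight whose sets $R(x)$ are disjoint. By
property~2, a set $R(x)$ meets $R(e)$ for at most $8qT^2P$ ends $e$. So each choice
excludes weight at most $8qT^2P$, and we obtain at least $n/(16WqT^2P)$ pairs. Let
$\pi$ be the product of their transpositions.

In the censored run on $\pi$, for every chosen $x$, the nodes of $R(x)$ have the
same views as in the $x$-run. All the other nodes have the same views as in the
base run. To see this, assume that it holds before step $t$. The messages of step
$t$ are then those of the base run, except that the nodes affected by a chosen $x$
act as in the $x$-run. By property~3, the changes due to $x$ concern only messages
that are deleted or addressed to $R(x)$. So the statement holds after step $t$.

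Thus, for every chosen pair $(i,j)$, node $j$ does not receive its packet in the
censored run on $\pi$. It does receive it in the true run. Lemma~\ref{lem:censor}
and property~1 give
\[
\frac{n}{16WqT^2P}\le3^T\cdot T\cdot\frac{2qn}{PG}.
\]
Hence $\log G=O(qT)=(\log n)^{o(1)}$, which contradicts~\eqref{eq:G}.
\end{proof}

\section{Conclusion}

On suitable single-port networks of polynomial degree, deterministic permutation
routing is asymptotically faster than sorting or broadcasting. It takes
$O(\sqrt{\log n})$ steps with long control messages and $O(\log n/\log\log n)$ steps
with short ones. For degree at most $n^{1-\epsilon}$, plain deterministic algorithms
need $\Omega(\log n/\log\log n)$ steps, and all deterministic algorithms need
$\Omega(\sqrt{\log\log n})$.

The main open problem is the gap between $\sqrt{\log\log n}$ and $\sqrt{\log n}$. A
concrete first step is to find the smallest width of an arbiter whose capacity and
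number of desks are small powers of $n$. We also do not know whether short messages
are enough to route full permutations in $O(\sqrt{\log n})$ steps, or whether every
unbounded degree allows $o(\log n)$ steps.

\end{document}
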